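\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\btheta}{{\bm{\theta}}}
\newcommand{\bphi}{{\bm{\varphi}}}
\newcommand{\loss}{\mathrm{Loss}}

\title{Convergence of Depth-Adaptive Training\\ from the Residual Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Method of Successive Approximations of Aghili and Mula trains a
continuous-depth network with inexact propagations and inexact Hamiltonian
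maximizations. Their main theorem asserts a descent inequality, the vanishing of
the increments, and convergence of the cost to its global infimum. We give a
short proof of the first two assertions. It rests on one estimate, for one
control and an arbitrary pair of paths: the Lagrangian equals the true cost up to
the squared residual of Hamilton's equations. Each iteration therefore
approximately minimizes an upper bound of the cost, and the time discretization
needs no separate analysis. The third assertion is false as stated. We give a
one-dimensional counterexample, and we prove the assertion under additional
hypotheses. We also correct the dependence of the unspecified constant in the
theorem.
\end{abstract}

\section{Introduction}

\subsection{Context}
A residual network is a time discretization of a controlled differential
equation, so that training it is a problem of optimal control (see
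\cite{E2017,HR2018}). Li, Chen, Tai and E \cite{LCTE2018} solve this problem with
the Extended Method of Successive Approximations (E-MSA). Each iteration
propagates a state forward, propagates a co-state backward, and maximizes an
augmented Hamiltonian. Their analysis takes these three steps to be exact.

Aghili and Mula \cite{AM2020} allow errors in all three steps. In their Adaptive
MSA (A-MSA) the tolerances shrink along the iterations, and the network deepens
accordingly. Let $J$ be the sampled cost, $J^*$ its infimum, $\btheta^k$ the
$k$-th control and $\lambda_k$ the size of the $k$-th update. Their main result
\cite[Theorem~4]{AM2020} states that, for suitable tolerances and a large enough
penalty,
\begin{itemize}
\item[(i)] $J(\btheta^{k+1})-J(\btheta^k)\le-\kappa\lambda_k^2$ with $\kappa>0$,
\item[(ii)] $\lambda_k\to0$,
\item[(iii)] $J(\btheta^k)\to J^*$.
\end{itemize}
Their proof compares two state--co-state pairs, computed with two controls and
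two solvers. It uses three Gr\"onwall estimates and four Taylor expansions, and it
splits the difference of the losses into ten terms.

\subsection{Contribution of the present work}
A computed trajectory may fail to solve Hamilton's equations because the solver
is inexact, or because the control has changed since it was computed. Our
observation is that the two causes need not be distinguished. Both produce a
residual, and this residual is exactly what the augmented Hamiltonian penalizes.
\begin{enumerate}
\item \textbf{A short proof of convergence:} Lemma~\ref{lem:residual} bounds the
gap between the Lagrangian and the cost by the squared residual. Its proof is one
application of the product rule. Using it once from each side gives (i) and (ii),
with the tolerance rules and the formula for $\kappa$ of \cite{AM2020}
(Theorem~\ref{th:main}). The argument involves no second co-state, no comparison
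between solvers and no operator norms of projectors.
\item \textbf{Tolerances fixed in advance:} The same inequality shows that any
square-summable sequence of solver accuracies gives (ii)
(Corollary~\ref{cor:summable}).
\item \textbf{Convergence to the infimum:} We disprove (iii) in
Proposition~\ref{prop:counter}, and we recover it under further hypotheses in
Proposition~\ref{prop:min}.
\end{enumerate}

\subsection{Scope and limitations}
We do not prove \cite[Theorem~4]{AM2020} word for word, because it is false in
that form. The differences are the following.
\begin{itemize}
\item Assertion (iii) fails even when every step is exact. The argument in
\cite{AM2020} ends with (ii), from which it infers convergence to a solution of
the extended maximum principle. We prove a precise version of that inference, but
the principle is only a necessary condition for optimality. The proof of
\cite[Corollary~7]{AM2020} uses (iii) and is affected as well.
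\item The tolerances involve an unspecified constant $C$. Ours is explicit, but
it depends on the tolerance parameters $\delta,\e_0$ and on the number $N$ of
samples. Section~\ref{sec:counter} shows why $\delta$ and $N$ must appear. The
dependence on $N$ disappears if $\kappa$ is halved.
\item The original rule for the solver accuracy starts at $k=1$. We obtain (i) at
$k=0$ when the rule is imposed there too.
\end{itemize}
All of this concerns the text of July 2020. We make no claim about the statements
in its later version \cite{AMlater}.

\subsection{Outline of the paper}
Section~\ref{sec:setting} describes the control problem and earlier work, and
Section~\ref{sec:amsa} recalls the algorithm. The convergence theorem is proved
in Section~\ref{sec:conv}. Section~\ref{sec:min} deals with assertion (iii), and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} proves the lemma.

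\section{Optimal control setting}
\label{sec:setting}

\subsection{The sampled learning problem}
Fix $T>0$, a set of weights $\Theta\subseteq\bR^m$ and samples
$(x_i,y_i)_{i=1}^N$ with $x_i\in\bR^n$. Controls are elements of
$\cU\coloneqq L^\infty([0,T],\Theta)$ and are printed in bold. The dynamics
$f:\bR^n\times\Theta\to\bR^n$ and the regularizer $R:\Theta\to\bR$ are Borel
functions, bounded on bounded sets. The label $y_i$ enters through a terminal
loss $\Phi_i:\bR^n\to\bR$. For $\bphi\in\cU$, set
\[
\loss_i(\bphi)\coloneqq\Phi_i(v_T)+\int_0^TR(\varphi_t)\dt,
\qquad\text{where}\quad \dot v_t=f(v_t,\varphi_t),\quad v_0=x_i .
\]
The cost and its infimum are
\[
J(\bphi)\coloneqq\frac1N\sum_{i=1}^N\loss_i(\bphi),
\qquad J^*\coloneqq\inf_{\cU}J .
\]
We assume $J^*>-\infty$, as is done explicitly in \cite{LCTE2018} and implicitly
in \cite{AM2020}. We write $\|\cdot\|$ for the Euclidean norm and the induced
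matrix norm, and $\|\cdot\|_{L^2}$ for the $L^2$ norm on $[0,T]$.

\subsection{Related works}
Successive approximations are surveyed in \cite{CL1982}. The descent estimate for
E-MSA is \cite[Lemma~2]{LCTE2018}. Its proof, which estimates the variations of
both the state and the co-state, was adapted to symplectic Runge--Kutta schemes
in \cite{LF2019} and to inexact solvers in \cite{AM2020}. For exact propagations
there is a shorter route through the classical increment formula of Rozonoer
\cite{Roz1959}. This route is taken, in a stochastic setting, by Kerimkulov,
\v{S}i\v{s}ka and Szpruch \cite[Lemma~2.3]{KSS2020}. Their computation is the
closest to ours, and Appendix~\ref{app:proof} uses the same integration by parts.
They compare two controls along an exact trajectory, whereas we evaluate one
control along arbitrary paths and keep both signs of the estimate. This change
covers inexact solvers with no additional estimate. They also point out that
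global optimality cannot be guaranteed in general, and they treat a convex case.
See \cite{FL2026} for a recent analysis of a mirror descent variant.

Three other known ideas are related to our argument. The second-order accuracy of
the Lagrangian underlies adjoint error correction and the dual-weighted residual
method \cite{PG2000,BR2001}, which is applied to depth adaptation in
\cite{HHK2026}. Lagrangians penalized by both primal and adjoint residuals appear
in \cite{DG1979,HG2010}. Finally, descent through approximately tight upper
bounds is the majorization--minimization principle (see, e.g., \cite{Mai2013}),
on which the proof of Proposition~\ref{prop:min} is also modelled.

\section{A-MSA: the algorithm and its tolerances}
\label{sec:amsa}
The Hamiltonian and, for a penalty $\rho>0$, its augmented form are
\begin{align*}
H(u,p,\theta)&\coloneqq p\cdot f(u,\theta)-R(\theta),\\
\widetilde H(u,p,\theta,v,q)&\coloneqq H(u,p,\theta)
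-\frac\rho2\|v-f(u,\theta)\|^2-\frac\rho2\|q+\nabla_uH(u,p,\theta)\|^2 .
\end{align*}
Starting from $\btheta^0\in\cU$, iteration $k\ge0$ has two parts.

\paragraph{Propagations:} For each sample, the solvers return paths
$(u,p)=(u^{k,i},p^{k,i})$ of class $H^1$ on $[0,T]$, with $u_0=x_i$ and
$p_T=-\nabla\Phi_i(u_T)$, such that
\begin{equation}\label{eq:solver}
\|\dot u-f(u,\btheta^k)\|_{L^2}\le\e_k,\qquad
\|\dot p+\nabla_uH(u,p,\btheta^k)\|_{L^2}\le\e_k .
\end{equation}
The schemes of \cite{AM2020} solve $\dot u=\Pi f$ with a projector $\Pi$
satisfying $\|f-\Pi f\|_{L^2}\le\e_k$ along the computed path, and likewise for
$p$. They thus satisfy \eqref{eq:solver}, which is all that we use about them.

\paragraph{Maximization:} Set
\[
h_k(t,\theta)\coloneqq\frac1N\sum_{i=1}^N
\widetilde H(u^{k,i}_t,p^{k,i}_t,\theta,\dot u^{k,i}_t,\dot p^{k,i}_t).
\]
For a factor $\gamma_k\in(0,1]$, the next iterate is any $\btheta^{k+1}\in\cU$
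with
\begin{equation}\label{eq:max}
h_k(t,\theta^{k+1}_t)\ge\gamma_k\sup_{\theta\in\Theta}h_k(t,\theta)
\qquad\text{for a.e. }t .
\end{equation}

\paragraph{Measures of convergence:} The size $\lambda_k\ge0$ of the update is
defined by
\begin{align*}
\lambda_k^2\coloneqq\frac1N\sum_{i=1}^N\Big(
&\|f(u^{k,i},\btheta^{k+1})-f(u^{k,i},\btheta^k)\|_{L^2}^2\\
&+\|\nabla_uH(u^{k,i},p^{k,i},\btheta^{k+1})
-\nabla_uH(u^{k,i},p^{k,i},\btheta^k)\|_{L^2}^2\Big).
\end{align*}
The extended maximum principle of \cite{LCTE2018} asks that the paths solve
Hamilton's equations and that the control maximize the averaged $\widetilde H$
along them. At iteration $k$, the defect in the first condition is controlled by
$\e_k$. The defect in the second is
\[
\mu_k\coloneqq\sup_{\bphi\in\cU}\int_0^T
\big(h_k(t,\varphi_t)-h_k(t,\theta^k_t)\big)\dt\ \ge0 .
\]

\section{A priori convergence of A-MSA}
\label{sec:conv}
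We keep the Lipschitz assumptions of \cite{LCTE2018,AM2020}, without requiring
second derivatives. For some $K>0$:
\begin{itemize}
\item[(A1)] each $\Phi_i$ is differentiable, and $\Phi_i$ and $\nabla\Phi_i$ are
$K$-Lipschitz;
\item[(A2)] for each $\theta\in\Theta$, the map $f(\cdot,\theta)$ is
differentiable, and $f(\cdot,\theta)$ and $\nabla_uf(\cdot,\theta)$ are
$K$-Lipschitz.
\end{itemize}
We use Gr\"onwall's inequality in the following form. If $z\in H^1$ satisfies
$\|\dot z_t\|\le K\|z_t\|+\|g_t\|$ a.e., then
\begin{equation}\label{eq:gronwall}
\sup_t\|z_t\|\le e^{KT}\big(\|z_s\|+\sqrt T\,\|g\|_{L^2}\big)
\qquad\text{for }s\in\{0,T\}.
\end{equation}
Set
\[
M\coloneqq e^{KT}(K+\sqrt T\,\e_0),\qquad
C_0\coloneqq\tfrac T2\,e^{2KT}(1+K+KMT).
\]
Since $\|\nabla\Phi_i\|\le K$ and $\|\nabla_uH\|\le K\|p\|$, inequalities
\eqref{eq:solver} and \eqref{eq:gronwall} give $\|p^{k,i}_t\|\le M$ whenever
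$\e_k\le\e_0$.

\paragraph{An estimate for one sample:} The paths in the next lemma need not
solve any equation, and they need not be related to the control. The proof is in
Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:residual}
Let $u,p\in H^1([0,T],\bR^n)$ satisfy $u_0=x_i$, $p_T=-\nabla\Phi_i(u_T)$ and
$\sup_t\|p_t\|\le M$. For any $\bphi\in\cU$, define the residuals
\[
a\coloneqq\dot u-f(u,\bphi),\qquad b\coloneqq\dot p+\nabla_uH(u,p,\bphi).
\]
Then
\[
\Big|\,\Phi_i(u_T)+\int_0^T\big(p_t\cdot\dot u_t-H(u_t,p_t,\varphi_t)\big)\dt
-\loss_i(\bphi)\Big|\le C_0\big(\|a\|_{L^2}^2+\|b\|_{L^2}^2\big).
\]
\end{lemma}

\paragraph{Convergence of the iterates:} Conditions \eqref{eq:tol-e} and
\eqref{eq:tol-g} below are those of \cite[Theorem~4]{AM2020}, with the denominator
cleared in the second one. The condition on $\rho$ follows from the condition
$\rho>2(C+2\delta+\e_0)$ imposed there.

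\begin{theorem}\label{th:main}
Let $\delta>0$, $C\ge C_0+(\sqrt{2N}+T+\e_0)\delta$ and $\rho>2(C+2\delta)$.
Suppose that for all $k\ge1$,
\begin{gather}
0\le\e_k\le\min\Big(\e_{k-1},\
\frac{\delta\lambda_k^2}{4C+\rho N^{-1/2}\lambda_k}\Big),\label{eq:tol-e}\\
\gamma_k\big(\delta\lambda_k^2+|h_k(t,\theta^{k+1}_t)|\big)
\ge|h_k(t,\theta^{k+1}_t)|\qquad\text{for a.e. }t.\label{eq:tol-g}
\end{gather}
Then, for all $k\ge1$,
\begin{equation}\label{eq:descent}
J(\btheta^{k+1})-J(\btheta^k)\le-\kappa\lambda_k^2,\qquad
\kappa\coloneqq\frac\rho2-C-2\delta>0 .
\end{equation}
The same is true for $k=0$ if \eqref{eq:tol-e} and \eqref{eq:tol-g} hold there,
with $\e_{-1}\coloneqq\e_0$. Moreover, $J(\btheta^k)$ converges and
$\sum_k(\lambda_k^2+\e_k+\mu_k)<\infty$. In particular, $\lambda_k$ and both
defects in the extended maximum principle tend to zero.
\end{theorem}

\begin{proof}
For $\bphi\in\cU$, let $(a^i,b^i)$ be the residuals of $(u^{k,i},p^{k,i})$ with
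respect to $\bphi$, and set
\begin{align*}
r_k(\bphi)&\coloneqq\Big(\frac1N\sum_{i=1}^N
\big(\|a^i\|_{L^2}^2+\|b^i\|_{L^2}^2\big)\Big)^{1/2},\\
G_k(\bphi)&\coloneqq\frac1N\sum_{i=1}^N\Big(\Phi_i(u^{k,i}_T)
+\int_0^Tp^{k,i}_t\cdot\dot u^{k,i}_t\dt\Big)-\int_0^Th_k(t,\varphi_t)\dt .
\end{align*}
The penalty terms of $\widetilde H$ contribute exactly $\frac\rho2r_k^2$ to
$G_k$. Averaging Lemma~\ref{lem:residual} over the samples therefore gives
\begin{equation}\label{eq:sandwich}
J+\Big(\frac\rho2-C_0\Big)r_k^2\ \le\ G_k\ \le\
J+\Big(\frac\rho2+C_0\Big)r_k^2\qquad\text{on }\cU .
\end{equation}
The update nearly minimizes $G_k$. Indeed, by \eqref{eq:max} and
\eqref{eq:tol-g},
\[
\sup_\theta h_k(t,\theta)-h_k(t,\theta^{k+1}_t)
\le(\gamma_k^{-1}-1)\,|h_k(t,\theta^{k+1}_t)|\le\delta\lambda_k^2 ,
\]
so that, with $\sigma_k\coloneqq T\delta\lambda_k^2$,
\begin{equation}\label{eq:near-min}
G_k(\btheta^{k+1})\le G_k(\bphi)+\sigma_k\qquad\text{for all }\bphi\in\cU .
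\end{equation}
Let $e_k\coloneqq r_k(\btheta^k)$, so that $e_k\le\sqrt2\,\e_k$ by
\eqref{eq:solver}. In the norm that defines $r_k$, the residuals for $\btheta^k$
and $\btheta^{k+1}$ lie at distance $\lambda_k$. Hence
$r_k(\btheta^{k+1})\ge|\lambda_k-e_k|$. Taking $\bphi=\btheta^k$ in
\eqref{eq:near-min} and applying \eqref{eq:sandwich} to each side, we get
\begin{align}
J(\btheta^{k+1})-J(\btheta^k)
&\le-\Big(\frac\rho2-C_0\Big)(\lambda_k-e_k)^2
+\Big(\frac\rho2+C_0\Big)e_k^2+\sigma_k\notag\\
&=-\Big(\frac\rho2-C_0\Big)\lambda_k^2+(\rho-2C_0)\lambda_ke_k
+2C_0e_k^2+\sigma_k .\label{eq:master}
\end{align}
By \eqref{eq:tol-e}, we have $\rho\lambda_ke_k\le\sqrt{2N}\,\delta\lambda_k^2$ and
$2C_0e_k^2\le4C\e_0\e_k\le\e_0\delta\lambda_k^2$. The right-hand side of
\eqref{eq:master} is thus at most $-(\frac\rho2-C)\lambda_k^2$, which proves
\eqref{eq:descent}.

As $J\ge J^*>-\infty$, the costs converge and $\sum\lambda_k^2<\infty$. Then
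$\sigma_k$ and $\e_k\le\delta\lambda_k^2/(4C)$ are summable too. Finally,
\eqref{eq:near-min} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:mu}
\mu_k=G_k(\btheta^k)-\inf_{\cU}G_k
\le J(\btheta^k)-J(\btheta^{k+1})+2\rho\,\e_k^2+\sigma_k ,
\end{equation}
and so $\sum\mu_k<\infty$.
\end{proof}

Two variants of the statement follow from the same proof.
\begin{itemize}
\item \emph{A constant independent of $N$.} Suppose instead that
$C\ge C_0+(2T+8\e_0)\delta$. Then \eqref{eq:tol-e} gives
$e_k^2\le\e_0\delta\lambda_k^2/(2C)\le\lambda_k^2/16$. The second term in
\eqref{eq:master} cancels at most half of the first, and the last two add up to
at most $(\e_0+T)\delta\lambda_k^2$. The theorem thus holds with $\kappa/2$ in
place of $\kappa$.
\item \emph{The computed cost.} The proof in \cite{AM2020} identifies
$J(\btheta^k)$ with the cost evaluated at the computed states $u^{k,i}_T$. By
\eqref{eq:gronwall}, the two differ by at most $K\sqrt Te^{KT}\e_k$. Our proof of
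\eqref{eq:descent} has $2\delta\lambda_k^2$ to spare, and
$\e_{k+1}\le\e_k\le\delta\lambda_k^2/(4C)$. Hence \eqref{eq:descent} also holds
for the computed cost if, in addition, $4C\ge K\sqrt Te^{KT}$.
\end{itemize}

Rules \eqref{eq:tol-e} and \eqref{eq:tol-g} involve $\lambda_k$, which is known
only once iteration $k$ is finished. They can be replaced by a schedule chosen
beforehand.

\begin{corollary}\label{cor:summable}
Let $\rho>2C_0$, $\e_k\le\e_0$ and $\sigma_k\ge0$, with
$\sum_k(\e_k^2+\sigma_k)<\infty$. Replace \eqref{eq:max} by
$h_k(t,\theta^{k+1}_t)\ge\sup_\theta h_k(t,\theta)-\sigma_k/T$ for a.e.\ $t$.
Then $J(\btheta^k)$ converges and $\sum_k(\lambda_k^2+\mu_k)<\infty$.
\end{corollary}

\begin{proof}
Inequalities \eqref{eq:sandwich}--\eqref{eq:mu} remain valid with this
$\sigma_k$. Inserting $2\lambda_ke_k\le\frac12\lambda_k^2+2e_k^2$ in
\eqref{eq:master} yields
\[
J(\btheta^{k+1})-J(\btheta^k)\le-\frac12\Big(\frac\rho2-C_0\Big)\lambda_k^2
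+2\rho\,\e_k^2+\sigma_k .
\]
So $J(\btheta^k)-\sum_{j<k}(2\rho\,\e_j^2+\sigma_j)$ is nonincreasing and bounded
below, and $J(\btheta^k)$ converges. It remains to sum the last display and
\eqref{eq:mu} over $k$.
\end{proof}

\section{Convergence towards the minimal cost}
\label{sec:min}

\subsection{Counterexamples to the original statement}
\label{sec:counter}
In this subsection $n=1$, $f(u,\theta)=\theta$ and $x_i=0$. For a constant
control, the state is linear in $t$ and the co-state is constant. The explicit
Euler scheme then has zero residual on every mesh, so it meets every accuracy
$\e_k$.

\begin{proposition}\label{prop:counter}
Let $N=T=1$, $\Theta=\bR$, $R=0$ and $\Phi_1(u)=1+\sin^3u$, so that (A1) and (A2)
hold. Take any $C,\delta,\e_0>0$, any $\rho\ge3$ and any constant initial control
$c_0\in(0,\pi/2)$. There is a run of A-MSA, with positive decreasing $\e_k$, which
satisfies \eqref{eq:tol-e} and \eqref{eq:tol-g} and has $J(\btheta^k)>J^*+1$ for
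all $k$.
\end{proposition}

\begin{proof}
Use the Euler scheme and $\gamma_k=1$, so that \eqref{eq:tol-g} holds. If
$\btheta^k\equiv c_k$, then
$h_k(t,\theta)=-\Phi_1'(c_k)\theta-\frac\rho2(\theta-c_k)^2$. The next control is
therefore the constant $c_{k+1}=c_k-\Phi_1'(c_k)/\rho$. On $(0,\pi/2)$ we have
$0<\Phi_1'(c)=3\sin^2c\,\cos c<3c$, so $0<c_{k+1}<c_k$ by induction. Thus
$\lambda_k=c_k-c_{k+1}>0$. Since the iterates do not depend on $(\e_k)$, we can
choose this sequence positive, decreasing and subject to \eqref{eq:tol-e}.
Finally, $J(\btheta^k)=1+\sin^3c_k>1$, while the constant control $-\pi/2$
attains $J^*=0$.
\end{proof}

Two further examples account for the form of $C$ in Theorem~\ref{th:main}.
\begin{itemize}
\item \emph{Dependence on $\delta$.} Let $T>2$, $N=1$, $\Theta=\bR$, $\Phi_1=0$,
$R\equiv-1$ and $\rho=2T\delta$. Let the controls alternate between the constants
$0$ and $\rho^{-1/2}$, and use the Euler scheme. Then $\sup_\theta h_k=1$ and
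$h_k(t,\theta_t^{k+1})=\delta\lambda_k^2=\frac12$, so \eqref{eq:max} and
\eqref{eq:tol-g} hold with $\gamma_k=\frac12$. Both (i) and (ii) fail. The
condition $\rho>2(C+2\delta+\e_0)$ excludes this run only if
$C\ge(T-2)\delta-\e_0$.
\item \emph{Dependence on $N$.} Fix $C$ and $\delta$, and let
$0<\e_k=\e\le\min(\e_{k-1},\delta/(4C+1))$. Take $T=1$, $\Theta=\{0,1\}$,
$\Phi_i=0$, $R(\theta)=-\rho(\frac12-\e)\theta$ and $N\ge\rho^2$. For
$\btheta^k\equiv0$, the paths $u_t=\e t$ and $p=0$ satisfy \eqref{eq:solver}, and
$h_k(t,0)=h_k(t,1)$. So $\btheta^{k+1}\equiv1$ is an exact maximizer,
$\lambda_k=1$, and \eqref{eq:tol-e} holds. The cost drops by
$\frac\rho2-\rho\e$, which is less than $\kappa$ for large $\rho$. Thus, for
solvers known only through \eqref{eq:solver}, no $C$ depending only on
$K,T,\delta,\e_0$ yields \eqref{eq:descent}.
\end{itemize}

\subsection{A sufficient condition}
In Proposition~\ref{prop:counter}, the iterates approach a stationary point that
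is not a minimizer. We recover (iii) by excluding approximate stationary points
above the infimum, under some regularity in the weights:
\begin{itemize}
\item[(A3)] $\Theta$ is bounded, and $f$ and $\nabla_uf$ are Lipschitz in
$\theta$, uniformly for $u$ in bounded sets.
\item[(A4)] For each $\eta>0$ there is $c>0$ with the following property. If
$J(\btheta)\ge J^*+\eta$ and $0<s\le c$, then some $\bphi\in\cU$ satisfies
$\|\bphi-\btheta\|_{L^2}\le s$ and $J(\bphi)\le J(\btheta)-cs$.
\end{itemize}
For example, (A4) holds if $\Theta$ is bounded and convex and $J$ is convex. To
see this, let $D>0$ bound the $L^2$ diameter of $\cU$ and pick $\bm\psi\in\cU$
with $J(\bm\psi)\le J^*+\eta/2$. Then take
$\bphi=\btheta+\frac sD(\bm\psi-\btheta)$ and $c=\min(D,\frac\eta{2D})$.

\begin{proposition}\label{prop:min}
In the setting of Theorem~\ref{th:main} or of Corollary~\ref{cor:summable},
assume also (A3) and (A4). Then $J(\btheta^k)\to J^*$.
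\end{proposition}

\begin{proof}
The computed co-states are bounded by $M$. The computed states are uniformly
bounded by \eqref{eq:solver} and \eqref{eq:gronwall}, because
$\|f(u,\theta)\|\le K\|u\|+\sup_\Theta\|f(0,\cdot)\|$. By (A3), there is thus a
constant $B$ such that
$r_k(\bphi)\le\sqrt2\,\e_k+B\|\bphi-\btheta^k\|_{L^2}$ for all $k$ and $\bphi$.
From \eqref{eq:sandwich} and \eqref{eq:near-min},
\[
J(\btheta^{k+1})\le J(\bphi)
+\rho\big(\sqrt2\,\e_k+B\|\bphi-\btheta^k\|_{L^2}\big)^2+\sigma_k .
\]
Suppose that $\lim_kJ(\btheta^k)>J^*+\eta$ for some $\eta>0$. Take $c$ from (A4)
and fix $s\in(0,c]$. For all large $k$,
\[
J(\btheta^{k+1})-J(\btheta^k)\le-cs+\rho(\sqrt2\,\e_k+Bs)^2+\sigma_k .
\]
Letting $k\to\infty$ gives $c\le\rho B^2s$, which is false for small $s$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The convergence analysis of A-MSA reduces to the two-sided bound
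\eqref{eq:sandwich}. Its lower half shows that the algorithm works on an upper
bound of the true cost. Its upper half shows that this bound is tight at the
current control, up to the square of the solver accuracy. Descent and asymptotic
stationarity follow for every solver with small residuals. Convergence to the
global infimum does not follow, and needs an additional hypothesis such as (A4).

\appendix
\section{Proof of Lemma~\ref{lem:residual}}
\label{app:proof}
Only one sample and one control occur, so we write $\Phi$ for $\Phi_i$ and
$f(u)$ for $f(u_t,\varphi_t)$. Let $v$ be the exact state, with $\dot v=f(v)$ and
$v_0=x_i$. Since $p\cdot\dot u-H=p\cdot a+R$, the quantity to be bounded is $|E|$,
where
\[
E\coloneqq\Phi(v_T)-\Phi(u_T)-\int_0^Tp\cdot a\dt .
\]
The difference $d\coloneqq v-u$ satisfies $d_0=0$ and $\dot d=f(v)-f(u)-a$. By
\eqref{eq:gronwall},
\[
S\coloneqq\sup_t\|d_t\|\le\sqrt T\,e^{KT}\|a\|_{L^2}.
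\]
As $\dot p=b-\nabla_uf(u)^{\top}p$, the product rule gives
\[
\frac{\mathrm d}{\mathrm dt}(p\cdot d)
=p\cdot\big[f(v)-f(u)-\nabla_uf(u)\,d\big]+b\cdot d-p\cdot a .
\]
Integrating, and using $d_0=0$ and $p_T=-\nabla\Phi(u_T)$, we obtain
\[
E=\big[\Phi(v_T)-\Phi(u_T)-\nabla\Phi(u_T)\cdot d_T\big]
-\int_0^Tp\cdot\big[f(v)-f(u)-\nabla_uf(u)\,d\big]\dt-\int_0^Tb\cdot d\dt .
\]
Each bracket is the first-order Taylor remainder of a map with $K$-Lipschitz
derivative, so its norm is at most $\frac K2S^2$. Therefore
\begin{align*}
|E|&\le\frac K2(1+MT)\,S^2+\sqrt T\,S\,\|b\|_{L^2}\\
&\le\frac T2e^{2KT}\Big(K(1+MT)\|a\|_{L^2}^2+2\|a\|_{L^2}\|b\|_{L^2}\Big)
\le C_0\big(\|a\|_{L^2}^2+\|b\|_{L^2}^2\big),
\end{align*}
which proves the lemma. \qed

\end{document}
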